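\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp Feasibility Limits for Two-Road Traffic Merging Control in Long Control Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long the merging of two roads of Connected and Automated Vehicles (CAVs) can be kept feasible in a control zone of length $L$, under speed-dependent safety constraints and bounded acceleration. Existing guarantees for Control Barrier Function (CBF) controllers assume that each CAV enters in a suitable state relative to those ahead. We make assumptions on the arriving traffic instead. CAVs enter at the speed limit with safe headways and may stop inside the zone. For a class of random arrivals below capacity, which includes shifted exponential headways, we find the exact exponential rate at which the best achievable mean time to infeasibility grows with $L$. The optimum is over all controllers and crossing orders with a given preview of future arrivals. For deterministic arrivals whose peak rate on each road is below capacity, we find the largest burst for which feasibility can be guaranteed, up to $O(\sqrt L\ln L)$ vehicles. Both limits are attained by a simple ordering rule and one scalar quadratic program per CAV and time step. In the random model, first-in-first-out merging always has a strictly smaller rate, and the ratio can be arbitrarily large.
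\end{abstract}

\section{Introduction}

Merging roadways are a basic test for the coordination of Connected and Automated Vehicles (CAVs) \cite{survey}. In the usual formulation, CAVs are controlled inside a Control Zone (CZ) so as to save time and energy while keeping a distance that grows with speed \cite{merge}. Control Barrier Functions (CBFs) reduce this task to a sequence of Quadratic Programs (QPs) that can be solved on board \cite{ocbf}. The resulting safety guarantee lasts only as long as the QPs have solutions.

Several methods preserve feasibility by adding constraints \cite{suff,iccbf}. For merging, Xu, Xiao and Cassandras \cite{source} constructed control-dependent constraints that keep the QPs of a CAV feasible under a First-In-First-Out (FIFO) order, provided that certain inequalities hold when it enters the CZ. They delegate these inequalities to an upstream Feasibility Enforcement Zone (FEZ) \cite{fez}. More recent work restores initially violated constraints in a prescribed time \cite{recover}. An FEZ, however, also has an entrance and a finite length. This leaves a basic question open: \emph{with a given length of controlled road, how much feasibility can any controller provide?}

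The closest work concerns intersections with a fixed safety distance. Miculescu and Karaman \cite{mk} showed that a queueing schedule can be realized with bounded acceleration if vehicles that cannot enter safely are diverted. They noted that such an assumption is unavoidable and found by simulation that diversions are rare in long zones. Joshi, Boon and Borst \cite{jbb} studied how a finite zone limits a platoon-forming algorithm. These results concern particular policies. We know of no matching upper and lower bounds over all controllers.

This paper gives such bounds for two single-lane roads as the controlled length $L$ grows. We assume that CAVs enter at the speed limit $V$ and are allowed to stop. Let $\varphi v+\delta$ be the safe distance at speed $v$, let $h=\varphi+\delta/V$, and suppose that arrivals are announced $\omega L$ time units in advance. The standard setting is $\omega=0$. Our results involve the density
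\begin{equation}\label{rho}
\rho(\omega)=\frac1\delta-\Big(\nu-\frac1h\Big)\Big(\frac{\varphi}{\delta}-\omega\Big)^+,
\end{equation}
where $\nu$ is an explicit effective arrival rate. For random arrivals below capacity that satisfy a uniform exponential moment condition, the best mean time to infeasibility is $\exp(\theta\rho(\omega)L+o(L))$, with an explicit $\theta$ (Theorem~\ref{th:main}). For deterministic arrivals with per-road peak rates below $1/h$, feasibility can be guaranteed for bursts of up to $\rho(\omega)L+O(\sqrt L\ln L)$ vehicles and no more (Theorem~\ref{th:worst}). In the random model, FIFO is strictly suboptimal even with unlimited preview (Theorem~\ref{th:fifo}). The controller that attains the two limits solves myopic QPs with any fixed sampling period up to $\varphi$. When it is feasible, its time and energy cost is also asymptotically optimal among trajectories that merge at full speed (Theorem~\ref{th:cost}).

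The reason for the second term of \eqref{rho} is that space freed at the merging point takes time $\varphi L/\delta$ to reach the entrance. A controller must therefore give this space to one road before it knows which road will need it. The delay is classical in Newell's macroscopic theory \cite{newell}, and we prove a two-sided version of it for individual CAVs. We also use effective bandwidths and queue tail exponents \cite{kelly,gw}, and moving averages to bound acceleration \cite{fir}. Our ordering rule is a relative of the weighted rules studied by large deviations in \cite{bpt,sr}, where no such delay is present. The value of preview in a different queueing problem was studied in \cite{ssx}.

Section II states the problem and Section III constructs the controller. Section IV proves the feasibility limits, Section V evaluates them in examples, and Section VI concludes.

\section{Problem Formulation and Approach}

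Two single-lane roads $r=1,2$ meet at a Merging Point (MP). The CZ is the last stretch of length $L$ of each road, and it includes any FEZ. CAV $i$ enters at time $t_i^0>0$ at position $0$, obeys
\begin{equation}
\dot x_i(t)=v_i(t),\qquad \dot v_i(t)=u_i(t),
\end{equation}
and reaches the MP, at position $L$, at time $t_i^m$. As in \cite{merge}, it holds its speed after the MP. The crossing order is free.

\textbf{Objective} (Travel time and energy): For a weight $\beta>0$, the cost of CAV $i$ in excess of free flow is
\begin{equation}
J_i=\beta\Big(t_i^m-t_i^0-\frac LV\Big)+\int_{t_i^0}^{t_i^m}\frac12u_i^2(t)\,dt .
\end{equation}

\textbf{Constraint 1} (Rear-end safety): Let $\varphi,\delta>0$. While CAV $i$ and its predecessor $i_p$ on the same road are both in the CZ,
\begin{equation}\label{rear}
x_{i_p}(t)-x_i(t)\ge\varphi v_i(t)+\delta .
\end{equation}

\textbf{Constraint 2} (Safe merging): If CAV $j$, from either road, crosses the MP immediately before CAV $i$, then
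\begin{equation}\label{mergec}
x_j(t_i^m)-L\ge\varphi v_i(t_i^m)+\delta .
\end{equation}

\textbf{Constraint 3} (Vehicle limitations): For given $u_{\min}<0<u_{\max}$,
\begin{equation}\label{limits}
0\le v_i(t)\le V,\qquad u_{\min}\le u_i(t)\le u_{\max}.
\end{equation}

\begin{assumption}\label{as:entry}
Every CAV enters at speed $V$. Consecutive arrivals on a road are at least $h=\varphi+\delta/V$ apart.
\end{assumption}

This assumption is in force throughout. It says that upstream traffic flows freely and safely, and it places no condition on the state of the CZ.

The \emph{failure time} $t_F$ is the infimum of the times at which a constraint is violated or the controller finds no input. Trajectories are continued arbitrarily after a failure. A controller has \emph{preview} $\omega L$, where $\omega\in[0,\infty]$, if its trajectories up to time $t$ depend on the arrivals only up to time $t+\omega L$. No other restriction is imposed, so centralized controllers are included.

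Let $A_r(t)$ and $D_r(t)$ count the CAVs of road $r$ that have entered the CZ and crossed the MP, respectively, by time $t$. Write $A_r(s,t]=A_r(t)-A_r(s)$, $A=A_1+A_2$ and $D=D_1+D_2$. The \emph{burst} at time $t$ is
\begin{equation}
Q(t)=\sup_{0\le s\le t}\Big(A(s,t]-\frac{t-s}{h}\Big).
\end{equation}
It depends only on the arrivals. We also set
\begin{equation}\label{KWS}
K=\frac L\delta,\qquad W=\varphi K,\qquad \bar\omega=\min\Big\{\omega,\frac\varphi\delta\Big\},\qquad S=W-\bar\omega L .
\end{equation}
Here $K$ is the storage of one road at standstill, $W$ is the delay described in Section I, and $S$ is the part of that delay not covered by preview. With $\rho=\rho(\omega)$ as in \eqref{rho}, we have
\begin{equation}\label{ident}
\frac LV+W=Kh,\qquad \frac LV+\bar\omega L=Kh-S,\qquad \rho L=K-\Big(\nu-\frac1h\Big)S .
\end{equation}
Units and model parameters are fixed, and $L$ is sufficiently large. The letter $C$ denotes constants that do not depend on $L$ or on time.

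\section{Scheduling and Control Barrier Function Controller}

The controller has three parts. A filter enforces the vehicle limitations, a coordinator chooses the order, and a QP enforces safety. The sampling times are $t_k=k\Delta t$, for any fixed $\Delta t\in(0,\varphi]$. Put
\begin{equation}
H=\lceil\sqrt L\,\rceil\Delta t,\qquad T=\frac LV-H-\Delta t,\qquad G=L-V\Big(\frac H2+\Delta t\Big),\qquad a_i=t_i^0+T .
\end{equation}

\textbf{Speed command}: CAV $i$ selects a command $w_i(t)\in[0,V]$ that is constant on each sampling interval. Let $t_i^*$ be the first sampling time at or after $t_i^0$. We set $w_i=V$ before $t_i^*$ and after the MP. The applied control is
\begin{equation}\label{input}
u_i(t)=\frac{w_i(t)-w_i(t-H)}{H}.
\end{equation}
Define $z_i$ by $\dot z_i=w_i$ and $z_i(0)=G-Va_i$. Then
\begin{equation}\label{avg}
x_i(t)=\frac1H\int_{t-H}^tz_i(s)\,ds,\qquad v_i(t)=\frac1H\int_{t-H}^tw_i(s)\,ds ,
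\end{equation}
because the right sides obey the dynamics and equal $0$ and $V$ at $t_i^0$. Thus $z_i(t)$ is the position where the CAV would stop if it commanded zero from time $t$ on. Since $|u_i|\le V/H$, \eqref{limits} holds for large $L$.

\textbf{Release schedule}: The point $z_i$ is held at a gate located at $G$ until a release time $d_i$. Without interference it would reach the gate at time $a_i$. Sort these times over both roads as $a_{(1)}\le a_{(2)}\le\cdots$, and define the release \emph{epochs}
\begin{equation}\label{epochs}
\tau_1=a_{(1)},\qquad \tau_n=\max\{\tau_{n-1}+h,\;a_{(n)}\}.
\end{equation}
A road is \emph{ready} at an epoch $\tau$ if its first unreleased CAV has $a_i\le\tau$. By \eqref{epochs}, some road is ready. The coordinator picks a ready road and sets $d_i=\tau$ for that CAV.

The choice uses weights $q_1,q_2>0$ with $q_1+q_2=1$ and rates $\nu_1,\nu_2$ with sum $\nu$, all specified in Section IV. Let $R_r(t)$ count the releases on road $r$ strictly before $t$, and set
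\begin{equation}\label{index}
N_r(t)=A_r(t+\bar\omega L-\Delta t)-R_r(t),\qquad X_r(t)=\frac{K-\nu_rS-N_r(t)}{q_r}.
\end{equation}
The numerator of $X_r$ is the room left on road $r$ after an allowance for unseen arrivals. \emph{If both roads are ready, the coordinator picks one with the smaller $X_r(\tau)$.}

\textbf{QP with CBF constraints}: At time $t_k$, let $g_i=z_{i_p}(t_k)-z_i(t_k)-\delta$. CAV $i$ obtains its command from
\begin{subequations}\label{qp}
\begin{align}
\min_{0\le w\le V}\ &(w-V)^2\\
\text{s.t. }\ &\varphi w\le g_i,\label{qp1}\\
&\varphi w\le g_i+(w_{i_p}(t_k)-w)\Delta t,\label{qp2}\\
&z_i(t_k)+w\Delta t\le G+V(t_{k+1}-d_i)^+ .\label{qp3}
\end{align}
\end{subequations}
Constraint \eqref{qp1} is the CBF constraint for $g_i\ge0$ with gain $1/\varphi$ and a worst-case predecessor. Constraint \eqref{qp2} imposes the same inequality at the end of the interval. Like the constraints of \cite{source}, it uses the predecessor's current control. The first CAV on a road omits both. Constraint \eqref{qp3} involves only epochs before $t_{k+1}$, so the controller needs no more than preview $\omega L$.

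For the analysis, let $p_i(t)=t-(z_i(t)-G)/V$. This function is nondecreasing and $p_i(0)=a_i$. Put $\sigma=\Delta t/\varphi\in(0,1]$ and $p_i^k=p_i(t_k)$. A feasible QP returns the largest admissible $w$. Substituting $w=V(1-(p_i^{k+1}-p_i^k)/\Delta t)$ in its four upper bounds gives
\begin{equation}\label{rec}
p_i^{k+1}=\max\Big\{p_i^k,\ (1-\sigma)p_i^k+\sigma(p_{i_p}^k+h),\ \frac{p_i^k+\sigma(p_{i_p}^{k+1}+h)}{1+\sigma},\ \min\{t_{k+1},d_i\}\Big\}.
\end{equation}
We compare the actual system with an \emph{auxiliary system}. It has the same release times, but every CAV solves \eqref{qp} from time $0$ on, even before it enters the CZ. Its trajectories are defined by \eqref{avg}, with $w_i=V$ at negative times.

\begin{lemma}\label{lem:aux}
For any rule of choosing among ready roads, all QPs of the auxiliary system are feasible and \eqref{rear}--\eqref{limits} hold. CAV $i$ crosses the MP at time $d_i+H+\Delta t$ with speed $V$. If $p_i(t_i^*)=a_i$ in this system for all CAVs arriving by time $Z$, then the actual controller has $t_F\ge Z$.
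\end{lemma}

\textbf{Proof:} The command $w=0$ is feasible if $g_i\ge0$ and $z_i(t_k)\le G+V(t_k-d_i)^+$. Both inequalities hold at time $0$, and \eqref{qp2} and \eqref{qp3} preserve them. The function $z_{i_p}-z_i-\delta-\varphi w_i$ is affine on each sampling interval and nonnegative at both ends. It is nonnegative at negative times by Assumption~\ref{as:entry}. Averaging it as in \eqref{avg} gives \eqref{rear}.

Since $a_i\le d_i$ and $d_{i_p}+h\le d_i$, induction in \eqref{rec} gives $p_i\le d_i$. The last term of \eqref{rec} then forces $p_i(t)=d_i$ for $t\ge d_i+\Delta t$. By \eqref{avg}, $x_i=L$ and $v_i=V$ at time $d_i+H+\Delta t$. Releases are at least $h$ apart, so \eqref{mergec} holds.

Finally, $p_i(t_i^*)=a_i$ means that $w_i=V$ before $t_i^*$. By induction along each road, all CAVs arriving by $Z$ then move identically in the two systems. \hfill$\blacksquare$

\begin{theorem}\label{th:cost}
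Consider a finite arrival sequence on which the controller does not fail. Among all trajectories that satisfy \eqref{rear}--\eqref{limits} and cross the MP at speed $V$, in any order, the controller minimizes total travel time. Its cost $\sum_iJ_i$ is at most $1+V^2/(\beta H^2)=1+O(1/L)$ times that of any such trajectories.
\end{theorem}

\textbf{Proof:} The QPs are feasible, so \eqref{rec} holds from $t_i^*$ on and the crossing times are those of Lemma~\ref{lem:aux}. For any competitor, the $n$th crossing occurs at least $h$ after the previous one and at least $L/V$ after the $n$th arrival. By induction it occurs no earlier than $\tau_n+H+\Delta t$. This proves the first claim and shows that the competitor costs at least $\beta\sum_i(d_i-a_i)$.

The function $y=V-w_i$ takes values in $[0,V]$ and has integral $V(d_i-a_i)$. By \eqref{input}, $u_i^2(t)\le V(y(t)+y(t-H))/H^2$. Hence $J_i\le(\beta+V^2/H^2)(d_i-a_i)$. \hfill$\blacksquare$

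\section{Optimal Feasibility Guarantees}

We first derive two inequalities that every controller must respect. We then show that the controller of Section III fails only when it comes close to violating them.

\subsection{Safe Merging Constraint}

A single headway at the MP can be shorter than $h$ if the follower is slow. The total gain from this is bounded. Let $c_0=1+\ln(Vh/\delta)$.

\begin{lemma}\label{lem:cap}
Under any controller, at most $(t-s)/h+c_0$ CAVs cross the MP during $[s,t]$ if $t<t_F$. Consequently,
\begin{equation}\label{cap}
D(t)\le A(s)+\frac{t-s-L/V}{h}+c_0\qquad\text{for } s+\frac LV\le t<t_F .
\end{equation}
\end{lemma}

\textbf{Proof:} Let $n+1$ consecutive CAVs cross with speeds $v_0,\dots,v_n$, and put $y_j=\varphi v_j+\delta\in[\delta,Vh]$. By \eqref{mergec}, the $j$th headway is at least
\[
\frac{y_j}{v_{j-1}}\ge h\frac{y_j}{y_{j-1}}\ge h\Big(1+\ln\frac{y_j}{y_{j-1}}\Big).
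\]
These bounds sum to at least $h(n-\ln(Vh/\delta))$, which proves the first claim. A CAV that enters after $s$ cannot cross before $s+L/V$, and \eqref{cap} follows. \hfill$\blacksquare$

\subsection{Rear-end Safety Constraint}

\begin{lemma}\label{lem:store}
Under any controller and on either road,
\begin{equation}\label{store}
A_r(t+W)-D_r(t)\le K+C\sqrt L\qquad\text{for } t\ge0,\ t+W<t_F .
\end{equation}
\end{lemma}

\textbf{Proof:} Label $0,1,2,\dots$ the CAVs of road $r$ that have not crossed by time $t$. Let $\lambda=L^{-1/2}$, $\gamma=\ln(1+\lambda\varphi)$ and
\[
U_j(s)=L-j\delta+\frac V\lambda\exp\big(\lambda(s-t+c_0h)-\gamma j\big).
\]
These functions satisfy $U_j+\varphi\dot U_j+\delta=U_{j-1}$. We claim that $x_j(s)\le U_j(s)$ whenever $j\le K$, $s\in[t,t+W]$ and CAV $j$ is in the CZ. For $j=0$ this follows from $U_0\ge L$. Assume it for $j-1$.

If CAV $j-1$ has crossed by time $s$, then $j\le(s-t)/h+c_0$ by Lemma~\ref{lem:cap}. Using $e^y\ge y$ and $\gamma\le\lambda\varphi$, we get
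\[
U_j(s)\ge L+V(s-t+c_0h-jh)\ge L\ge x_j(s).
\]
Otherwise, both CAVs are in the CZ on $[s_0,s]$, where $s_0=\max\{t,t_j^0\}$. We have $x_j(s_0)\le L-j\delta$, either by \eqref{rear} at time $t$ or because $x_j(t_j^0)=0$ and $j\le K$. On this interval, $f=x_j-U_j$ satisfies $f+\varphi\dot f\le x_{j-1}-U_{j-1}\le0$. Hence $f(s)\le0$, and the claim follows.

Take $j=\lfloor K\rfloor$. Since $\gamma=\lambda\varphi+O(\lambda^2)$ and $W=\varphi K$, we have $U_j(t+W)=O(\sqrt L)$. This CAV has not crossed by time $t+W$, because $W/h+c_0<K$. If it has not entered either, the left side of \eqref{store} is at most $K$. If it has entered, at most $U_j(t+W)/\delta$ CAVs are behind it in the CZ. \hfill$\blacksquare$

The QPs \eqref{qp} satisfy an approximate converse. For an integer $P$ with $1\le P\le L/(4Vh)$, define
\begin{equation}\label{M}
M=\Big\lfloor K-\frac V\delta\big(Ph+\sqrt L\ln L\big)\Big\rfloor .
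\end{equation}
For large $L$, uniformly in $P$,
\begin{equation}\label{sizes}
P\le M,\qquad Ph+\Delta t\le T,\qquad (M+1)h+\Delta t\le T+W .
\end{equation}
Number the CAVs of a road $1,2,\dots$ in order of arrival, and consider the conditions
\begin{align}
a_{j+P}&\ge a_j+(P+2)h,\label{slack}\\
a_{j+M}&\ge d_j+Mh.\label{deadline}
\end{align}
The first excludes long platoons with almost no spare gap. The second is a deadline for the release of CAV $j$. We say that a condition \emph{holds up to $Z$} if it holds on both roads whenever the later of its two CAVs arrives by time $Z$.

\begin{lemma}\label{lem:entry}
For any rule of choosing among ready roads, if \eqref{slack} and \eqref{deadline} hold up to $Z$, then $t_F\ge Z$.
\end{lemma}

\textbf{Proof:} We work in the auxiliary system and fix a CAV $n$ that arrives by $Z$. By Lemma~\ref{lem:aux}, it suffices to prove $p_n(t_n^*)\le a_n$. Let $n'=n-P$. We first show that, if $n'\ge1$,
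\begin{equation}\label{screen}
p_{n'}(t_n^*)\le a_n-Ph .
\end{equation}

Put $m=n'-M$ and $c=a_n-(P+1)h$. By \eqref{slack}, $c\ge a_{n'}$. For $\max\{m,1\}\le j\le n'$, let $e_j^k=p_j^k-c+(n'-j)h$. Then $e_j^0\le0$. If $m\ge1$, then $e_m^k\le0$ for all $k$, by $p_m\le d_m$ and \eqref{deadline}. For $j>m$, \eqref{rec} gives
\begin{equation}\label{erec}
e_j^{k+1}\le\max\Big\{e_j^k,\ (1-\sigma)e_j^k+\sigma e_{j-1}^k,\ \frac{e_j^k+\sigma e_{j-1}^{k+1}}{1+\sigma},\ t_{k+1}-c+(n'-j)h\Big\},
\end{equation}
where the middle terms are absent for $j=1$. Let $\lambda=L^{-1/2}$ and now define $\gamma$ by $e^\gamma=1+(1-e^{-\lambda\Delta t})/\sigma$. Then $0\le\lambda\varphi-\gamma=O(\lambda^2)$. Set
\[
F_j^k=\lambda^{-1}\exp\big(\lambda(t_k-c+Mh)-\gamma(j-m)\big).
\]
If $F$ replaces $e$ on the right of \eqref{erec}, each term is at most $F_j^{k+1}$. This is clear for the first term. For the second and third, it follows from
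\[
1-\sigma+\sigma e^\gamma=2-e^{-\lambda\Delta t}\le e^{\lambda\Delta t},\qquad e^{-\lambda\Delta t}+\sigma e^\gamma=1+\sigma .
\]
For the fourth, use $y\le\lambda^{-1}e^{\lambda y}$ and $\gamma\le\lambda h$. Induction on $j$ and $k$ gives $e_j^k\le F_j^k$.

At $t_k=t_n^*\le a_n-T+\Delta t$, \eqref{M} yields $t_k-c+M\delta/V\le H+2\Delta t+h-\sqrt L\ln L$. Therefore
\[
F_{n'}^k=\lambda^{-1}\exp\Big(\lambda\Big(t_k-c+\frac{M\delta}{V}\Big)+M(\lambda\varphi-\gamma)\Big)\le\frac{C}{\sqrt L}\le h ,
\]
which proves \eqref{screen}.

Next we claim that $p_j^k\le a_n-(n-j)h$ for $\max\{n',0\}<j\le n$ and $t_k\le t_n^*$. This holds at $k=0$. The first three terms of \eqref{rec} preserve it, with \eqref{screen} and the monotonicity of $p_{n'}$ supplying the bound for the predecessor $n'$. The fourth term is at most $t_n^*\le a_n-Ph$, by \eqref{sizes}. Taking $j=n$ completes the proof. \hfill$\blacksquare$

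\subsection{Crossing Order}

The rule \eqref{index} keeps the weighted room on the two roads balanced. As a result, it misses a deadline only if the arrivals themselves are extreme.

\begin{lemma}\label{lem:order}
Use the rule \eqref{index}. Suppose that \eqref{slack} holds up to $Z$ and that
\begin{equation}\label{good}
A_r(s,s+S]-\nu_rS+q_rQ(s)<q_r\rho L-(K-M)-1
\end{equation}
for $r=1,2$ and all $s\in[0,Z+Kh]$ in the lattice $\bar\omega L-\Delta t+h\mathbb Z$. Then $t_F\ge Z$.
\end{lemma}

\textbf{Proof:} By Lemma~\ref{lem:entry}, it suffices to verify \eqref{deadline}. Suppose that it fails for CAV $m$ of road $r$, with $t_{m+M}^0\le Z$. Let $\bar r$ be the other road, and put
\[
t=h\lfloor a_{m+M}/h\rfloor-Mh,\qquad s=t+\bar\omega L-\Delta t .
\]
Since $P\le M$, \eqref{slack} gives $a_m\le a_{m+M}-(M+2)h$. Hence
\begin{equation}\label{waiting}
a_m<t-h,\qquad t<d_m ,
\end{equation}
and $s$ is one of the lattice points in the statement. By \eqref{sizes}, $t_{m+M}^0<t+(M+1)h-T\le s+S$. As $R_r(t)\le m-1$, we obtain
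\begin{equation}\label{over}
N_r(t)+A_r(s,s+S]\ge M+1 .
\end{equation}

We next bound the total count. By \eqref{waiting} and \eqref{epochs}, there is an epoch in $[t-h,t)$. Let $\tau^0$ be the start of the maximal run of epochs, spaced exactly $h$ apart, that ends with this one. The CAVs released before $\tau^0$ are exactly those with $a_i<\tau^0$, and at least $(t-\tau^0)/h$ releases occur in $[\tau^0,t)$. At most $Q(s)+(s-\tau^0+T)/h$ CAVs arrive during $[\tau^0-T,s]$. Using \eqref{ident},
\begin{equation}\label{total}
N_1(t)+N_2(t)\le Q(s)+\frac{s-t+T}{h}\le Q(s)+K-\frac Sh .
\end{equation}

We now compare the roads. Let $\tau$ be the last epoch in $[\tau^0,t)$ at which road $\bar r$ is picked, or $\tau=\tau^0$ if there is none. Then
\begin{equation}\label{served}
R_r(t)-R_r(\tau)\ge\frac{t-\tau}{h}-1,\qquad R_{\bar r}(t)-R_{\bar r}(\tau)\le1 .
\end{equation}
Consider CAV $j=R_r(\tau)+1$ of road $r$. We have $m-j\ge R_r(t)-R_r(\tau)$. If $a_j\ge\tau$, then $a_m\ge a_j+(m-j)h\ge t-h$, contrary to \eqref{waiting}. Thus $a_j<\tau$. It follows that $\tau\ne\tau^0$, so road $\bar r$ was picked at $\tau$ although road $r$ was ready. Hence $X_r(\tau)\ge X_{\bar r}(\tau)$.

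By Assumption~\ref{as:entry} and \eqref{served}, $N_r(t)\le N_r(\tau)+2$ and $N_{\bar r}(t)\ge N_{\bar r}(\tau)-1$. Therefore $X_r(t)+2/q_r\ge X_{\bar r}(t)-1/q_{\bar r}$. The left side is at least the average of the two sides with weights $q_r$ and $q_{\bar r}$. With \eqref{total} and \eqref{ident}, this gives
\[
X_r(t)+\frac2{q_r}\ge2K-\nu S-N_1(t)-N_2(t)\ge\rho L-Q(s).
\]
On the other hand, \eqref{over} gives $q_rX_r(t)\le K-M-1+A_r(s,s+S]-\nu_rS$. Together these inequalities contradict \eqref{good}. \hfill$\blacksquare$

\subsection{Arrivals with Bounded Bursts}

\begin{assumption}\label{as:worst}
Arrivals on road $r$ are at least $h_r$ apart, where $h_r>h$ and $1/h_1+1/h_2>1/h$.
\end{assumption}

Thus neither road can saturate the MP alone, but together they can. Let $B^*(L,\omega)$ be the supremum of all $B$ for which some deterministic controller with preview $\omega L$ has $t_F=\infty$ on every such arrival sequence with $\sup_tQ(t)\le B$.

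\begin{theorem}\label{th:worst}
Under Assumptions \ref{as:entry} and \ref{as:worst}, with $\nu=1/h_1+1/h_2$ in \eqref{rho} and for large $L$,
\[
\rho(\omega)L-C\sqrt L\ln L\le B^*(L,\omega)\le\rho(\omega)L+C\sqrt L .
\]
The controller of Section III with $q_r=1/2$ and $\nu_r=1/h_r$ achieves the lower bound.
\end{theorem}

\textbf{Proof:} Choose a constant $P$ with $P(h_r-h)\ge2h$ for both roads. Then \eqref{slack} always holds, $K-M=O(\sqrt L\ln L)$, and $A_r(s,s+S]-\nu_rS\le1$. The lower bound follows from Lemma~\ref{lem:order}.

For the upper bound, suppose that a controller succeeds for some $B\ge\rho L+2$. Put $\tau=(B-2)/(\nu-1/h)$ and $t=\tau-\bar\omega L$. Since $\nu<2/h$, \eqref{ident} gives $\tau\ge Kh-S$, so $t\ge L/V$. Let CAVs arrive on each road $r$ at the multiples of $h_r$ until time $\tau$. Afterwards, let only one road continue. Both continuations have $Q\le(\nu-1/h)\tau+2=B$.

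If $S>0$, then $\omega=\bar\omega$, so the numbers $n_r=A_r(\tau)-D_r(t)$ are the same for both continuations. Note that $t+W=\tau+S$. Applying Lemma~\ref{lem:store} to the continuation on road $r$ gives
\[
n_r+\frac S{h_r}\le K+C\sqrt L,\qquad r=1,2 .
\]
If $S=0$, both inequalities hold for either one continuation. Finally, \eqref{cap} with $s=0$ gives $n_1+n_2\ge B+K-S/h-C$. Combining these bounds yields $B\le\rho L+C\sqrt L$. \hfill$\blacksquare$

\subsection{Random Arrivals}

Let the arrivals be adapted to a filtration $(\F_t)$, which may also carry independent randomization. Preview $\omega L$ now means that the trajectories up to time $t$ are $\F_{t+\omega L}$-measurable.

\begin{assumption}\label{as:random}
There are strictly convex $C^1$ functions $\Lambda_1,\Lambda_2$ on $[0,\infty)$, vanishing at $0$, with the following properties. Write $\Lambda=\Lambda_1+\Lambda_2$ and $I_r(\xi)=\xi\Lambda_r'(\xi)-\Lambda_r(\xi)$.

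(i) For all $\xi,\xi'\ge0$ there is a constant $C$ such that, for all $s,t\ge0$, almost surely
\[
\Big|\ln\E\big[e^{\xi A_1(s,s+t]+\xi'A_2(s,s+t]}\mid\F_s\big]-t\Lambda_1(\xi)-t\Lambda_2(\xi')\Big|\le C .
\]

(ii) $I_r(\xi)\to\infty$ as $\xi\to\infty$.

(iii) $\Lambda'(0)<1/h<\lim_{\xi\to\infty}\Lambda'(\xi)$.
\end{assumption}

Part (i) says that the past has a bounded influence on future counts. Part (ii) makes long platoons at minimum headway very rare. Part (iii) says that mean demand is below capacity while temporary overload is possible. Section V verifies all three for shifted exponential headways.

Assumption~\ref{as:entry} and strict convexity imply $0\le\Lambda_r'<1/h$. By (iii), there is a unique $\theta>0$ with
\begin{equation}\label{theta}
\Lambda(\theta)=\theta/h ,
\end{equation}
and $\Lambda'(\theta)>1/h$. Define
\begin{equation}\label{nu}
\nu=\min_{q_1,q_2>0,\ q_1+q_2=1}\ \sum_{r=1}^2\frac{\Lambda_r(\theta/q_r)}{\theta/q_r}.
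\end{equation}
The derivative of the sum with respect to $q_1$ is $(I_2(\theta/q_2)-I_1(\theta/q_1))/\theta$. By (ii), it increases strictly from $-\infty$ to $\infty$, so there is a unique minimizer $(q_1,q_2)$. At this minimizer, put $\xi_r=\theta/q_r$, $\nu_r=\Lambda_r(\xi_r)/\xi_r$ and $\alpha_r=\Lambda_r'(\xi_r)$. Then
\begin{equation}\label{dual}
I_1(\xi_1)=I_2(\xi_2)=:I,\qquad \theta\nu=\theta(\alpha_1+\alpha_2)-I .
\end{equation}
Since $\Lambda_r(\xi)/\xi$ is strictly increasing, $1/h<\nu<2/h$. Hence $1/(Vh)<\rho(\omega)\le1/\delta$. In other words, $\rho$ lies between the densities of a full road at top speed and at standstill.

\begin{lemma}\label{lem:prob}
Under Assumption~\ref{as:random}:

(a) $\sup_s\E e^{\xi Q(s)}<\infty$ for $0<\xi<\theta$.

(b) Let $(Y,\Psi)$ be $(A_1,\Lambda_1)$, $(A_2,\Lambda_2)$ or $(A,\Lambda)$, and let $\xi>0$ and $\alpha=\Psi'(\xi)$. Then
\[
\Prob\big(Y(s,s+t]\ge\alpha t-o(t)\mid\F_s\big)\ge e^{-(\xi\alpha-\Psi(\xi))t-o(t)},
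\]
where the $o(t)$ terms are deterministic and independent of $s$.
\end{lemma}

\textbf{Proof:} We have $Q(s)\le1+\max_{k\ge0}(A((s-kh)^+,s]-k)$. Thus $\E e^{\xi Q(s)}\le C\sum_ke^{k(h\Lambda(\xi)-\xi)}$, and the series converges for $0<\xi<\theta$.

Part (b) is the standard tilting argument. Write $y=Y(s,s+t]$ and fix $\eta>0$. By (i), the contributions of the events $\{\pm(y-\alpha t)>\eta t\}$ to $\E[e^{\xi y}\mid\F_s]$ are at most $C\exp(t(\Psi(\xi\pm\epsilon)\mp\epsilon\alpha-\epsilon\eta))$. For small fixed $\epsilon>0$, both are $o(e^{t\Psi(\xi)})$. The event $\{|y-\alpha t|\le\eta t\}$ therefore contributes at least $e^{t\Psi(\xi)}/C$ for large $t$. Its conditional probability is then at least $e^{t(\Psi(\xi)-\xi\alpha-\xi\eta)}/C$. Now let $\eta$ decrease to zero sufficiently slowly with $t$. \hfill$\blacksquare$

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:entry} and \ref{as:random}, for every $\omega\in[0,\infty]$,
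\begin{equation}\label{main}
\lim_{L\to\infty}\frac1L\ln\sup\E[t_F]=\theta\rho(\omega),
\end{equation}
where the supremum is over all controllers with preview $\omega L$, and $\theta$ and $\nu$ are given by \eqref{theta} and \eqref{nu}. Moreover, the controller of Section III with the above $q_r$ and $\nu_r$ satisfies $\Prob(t_F\ge e^{\kappa L})\to1$ for every $\kappa<\theta\rho(\omega)$.
\end{theorem}

\textbf{Proof:} \emph{Lower bound.} Let $0<\kappa<\theta\rho$. We apply Lemma~\ref{lem:order} with $Z=e^{\kappa L}$ and $P=\lfloor\epsilon L\rfloor$, for a small $\epsilon>0$. By \eqref{M}, $K-M+1\le c_1\epsilon L$ for large $L$, where $c_1=2Vh/\delta$.

For $0<\xi<\xi_r$, we have $\Lambda_r(\xi)\le\xi\nu_r$ and $\xi q_r<\theta$. Conditioning on $\F_s$ and using Lemma~\ref{lem:prob}(a) gives
\[
\E\exp\big(\xi(A_r(s,s+S]-\nu_rS+q_rQ(s))\big)\le C .
\]
Hence \eqref{good} fails at a given $s$ with probability at most $Ce^{-\xi(q_r\rho-c_1\epsilon)L}$. Since $\xi_rq_r=\theta$, we can choose $\xi$ close to $\xi_r$ and $\epsilon$ small so that $\xi(q_r\rho-c_1\epsilon)>\kappa$ on both roads.

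If \eqref{slack} fails for CAV $j$ of road $r$, then $A_r(s,s+(P+3)h]\ge P$ for $s=h\lfloor t_j^0/h\rfloor$. For a given $s$ and any $\xi'>0$, this event has probability at most
\begin{equation}\label{platoon}
Ce^{-P(\xi'-h\Lambda_r(\xi'))}\le Ce^{-PhI_r(\xi')} .
\end{equation}
By (ii), we can choose $\xi'$ with $\epsilon hI_r(\xi')>\kappa$. Only $O(e^{\kappa L})$ lattice points are involved. A union bound and Lemma~\ref{lem:order} give $\Prob(t_F\ge Z)\to1$, and hence the lower bound in \eqref{main}.

\emph{Upper bound.} Fix any controller, a time $s$ and $\epsilon>0$. We construct an event that forces a failure soon after $s$. Put
\[
B=K-\Big(\alpha_1+\alpha_2-\frac1h\Big)S+\epsilon L,\qquad \tau=\frac{B}{\Lambda'(\theta)-1/h},\qquad t=s+\tau-\bar\omega L .
\]
Since $\Lambda_r'<1/h$, we have $\tau\ge Bh\ge Kh-S$. By \eqref{ident}, $t\ge s+L/V$.

The first stage is a burst on the two roads together. By Lemma~\ref{lem:prob}(b) with $\xi=\theta$, the event
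\begin{equation}\label{stage1}
A(s,s+\tau]\ge\frac\tau h+B-o(L)
\end{equation}
has probability at least $e^{-\theta B-o(L)}$ given $\F_s$.

The second stage is a burst on the road that the controller has left more exposed. Let $n_r=A_r(s+\tau)-D_r(t)$, and let $r^*$ maximize $n_r+\alpha_rS$. If $S>0$, then $t+\omega L=s+\tau$, so $r^*$ is $\F_{s+\tau}$-measurable. By Lemma~\ref{lem:prob}(b) and \eqref{dual}, the event
\begin{equation}\label{stage2}
A_{r^*}(s+\tau,s+\tau+S]\ge\alpha_{r^*}S-o(L)
\end{equation}
has probability at least $e^{-IS-o(L)}$ given $\F_{s+\tau}$. If $S=0$, it holds trivially.

Suppose that both events occur and $t_F>s+\tau+S=t+W$. By \eqref{cap}, \eqref{stage1} and \eqref{ident}, $n_1+n_2\ge B+K-S/h-o(L)$. Thus $\sum_r(n_r+\alpha_rS)\ge2K+\epsilon L-o(L)$, and \eqref{stage2} gives
\[
A_{r^*}(t+W)-D_{r^*}(t)\ge K+\frac{\epsilon L}{2}-o(L).
\]
This contradicts Lemma~\ref{lem:store}. The two events therefore force $t_F\le s+\tau+S$.

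Their intersection is $\F_{s+\tau+S}$-measurable. By \eqref{dual}, its probability given $\F_s$ is at least
\[
\pi=e^{-\theta B-IS-o(L)}=e^{-\theta(\rho+\epsilon)L-o(L)} .
\]
Applying this on consecutive windows of length $\tau+S=O(L)$ gives $\E[t_F]\le(\tau+S)/\pi$, uniformly over controllers. Letting $\epsilon\to0$ completes the proof. \hfill$\blacksquare$

The exponent does not depend on the acceleration limits or on $\Delta t$. It grows linearly with the preview until the preview equals $\varphi L/\delta$, and it is constant afterwards.

\subsection{The FIFO Order}

Let $\zeta_r$ be the solution of $\Lambda_r(\zeta_r)=\theta/h$. By \eqref{theta}, $\zeta_r>\theta$.

\begin{theorem}\label{th:fifo}
Under Assumptions \ref{as:entry} and \ref{as:random}, restrict the supremum in \eqref{main} to controllers under which CAVs cross in order of arrival. Then, for every $\omega\in[0,\infty]$, the limit equals
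\[
\kappa_{\rm FIFO}=\frac{\min\{\zeta_1,\zeta_2\}-\theta}{\delta},
\]
and $\kappa_{\rm FIFO}<\theta\rho(0)$.
\end{theorem}

\textbf{Proof:} \emph{Upper bound.} Fix $r$, $s$ and $\epsilon>0$. Put
\[
\ell=\frac{K+\epsilon L}{\Lambda_r'(\zeta_r)}\ge Kh,\qquad B=\frac\ell h-K+\epsilon L,\qquad \tau=\frac B{\Lambda'(\theta)-1/h},\qquad t=s+\tau+\ell-W .
\]
Consider the event \eqref{stage1}, followed by $A_r(s+\tau,s+\tau+\ell]\ge K+\epsilon L-o(L)$. Suppose that both occur and $t_F>t+W$. By \eqref{cap},
\[
D(t)\le A(s)+\frac\tau h+B-\epsilon L+c_0<A(s+\tau).
\]
The FIFO order then implies $D_r(t)\le A_r(s+\tau)$, and the second event contradicts Lemma~\ref{lem:store}. By Lemma~\ref{lem:prob}(b), the two events have conditional probability at least
\[
\exp\Big(-\theta B-\zeta_r(K+\epsilon L)+\frac{\theta\ell}{h}-o(L)\Big)=\exp\big(-(\zeta_r-\theta)K-(\zeta_r+\theta)\epsilon L-o(L)\big).
\]
Consecutive windows give the upper bound as before.

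\emph{Lower bound.} Use \eqref{qp} and release the $n$th arrival at $\tau_n$. This needs no preview. Suppose that CAV $j$ of road $r$ is released in a maximal run of epochs, spaced $h$ apart, that starts at $\tau^0$. The CAVs released earlier in this run arrived during $[\tau^0-T,t_j^0]$, so $d_j-a_j\le hQ(t_j^0)$. For $s=h\lceil t_j^0/h\rceil$, we have $Q(t_j^0)\le Q(s)+1$. A violation of \eqref{deadline} therefore implies
\[
A_r\big(s,\ s+h(\lceil Q(s)\rceil+M+1)\big]\ge M .
\]
For $0<\xi<\zeta_r$, we have $h\Lambda_r(\xi)<\theta$. Conditioning on $\F_s$ and using Lemma~\ref{lem:prob}(a), this event has probability at most $Ce^{-(\xi-\theta)M}$ for each fixed $s$. Take $P=\lfloor\epsilon L\rfloor$ with $\epsilon$ small, and $\xi$ close to $\zeta_r$. A union bound, \eqref{platoon} and Lemma~\ref{lem:entry} give $\Prob(t_F\ge e^{\kappa L})\to1$ for every $\kappa<\kappa_{\rm FIFO}$.

\emph{Comparison.} The functions $f_r(\xi)=\xi-h\Lambda_r(\xi)$ are increasing. The weights $q_r'=h\Lambda_r(\theta)/\theta$ sum to one, and convexity gives $q_r'\le h\Lambda_r(\zeta_r)/\zeta_r=\theta/\zeta_r$. Using these weights in \eqref{nu},
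\[
\theta(2-h\nu)\ge\sum_rq_r'f_r(\theta/q_r')\ge\min_rf_r(\zeta_r)=\delta\kappa_{\rm FIFO}.
\]
Finally, $\delta\rho(0)=1-(\varphi/h)(h\nu-1)>2-h\nu$, because $\varphi<h$ and $h\nu>1$. \hfill$\blacksquare$

\section{Numerical Results}

\subsection{Shifted Exponential Headways}

Let all headways be independent, and let those on road $r$ equal $h$ plus an exponential variable of rate $\mu_r$. Define $\Lambda_r(\xi)$ by
\begin{equation}\label{example}
\xi=h\Lambda_r(\xi)+\ln\big(1+\Lambda_r(\xi)/\mu_r\big).
\end{equation}
Then $\exp(\xi n-\Lambda_r(\xi)t_n^0)$ is a martingale in the arrival index $n$ on that road, with mean one. Stop it at the bounded index $A_r(t)+1$. Given the past at time $t$, the wait for the next arrival is an exponential variable plus at most $h$. It follows that
\[
e^{-\xi}\le e^{-t\Lambda_r(\xi)}\,\E e^{\xi A_r(t)}\le1 .
\]
Given $\F_s$, the count $A_r(s,s+t]$ has the law of $A_r(t+y)$ for some $y\in[0,h]$. With the independence of the roads, this proves Assumption~\ref{as:random}(i). Differentiating \eqref{example} gives
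\[
\Lambda_r'=\Big(h+\frac1{\mu_r+\Lambda_r}\Big)^{-1},\qquad I_r=\Lambda_r'\Big(\ln\Big(1+\frac{\Lambda_r}{\mu_r}\Big)-\frac{\Lambda_r}{\mu_r+\Lambda_r}\Big).
\]
These formulas prove strict convexity and (ii), and they reduce (iii) to $\mu_1\mu_2h^2<1$.

\subsection{Comparison of the Exponents}

Table~\ref{tab} evaluates the exponents for $\varphi=1.8$ s, $\delta=6$ m and $V=30$ m/s. The capacity of the MP is then 1800 vehicles per hour. The entries are rounded values of the formulas, not simulation results.

\begin{table}[ht]
\centering
\caption{Feasibility exponents multiplied by $\delta$}\label{tab}
\begin{tabular}{ccccc}
\hline
Flows (veh/h) & $q_1$ & FIFO & Optimal, no preview & Optimal, full preview\\
\hline
720 and 720 & 0.50 & 1.190 & 1.315 & 1.525\\
1080 and 360 & 0.34 & 0.792 & 1.571 & 1.811\\
1440 and 270 & 0.29 & 0.155 & 0.648 & 0.671\\
\hline
\end{tabular}
\end{table}

A ratio of two exponents is the asymptotic ratio of the CZ lengths that give the same mean time to failure. In the last two rows, FIFO needs about two and four times as much road as the optimal controller without preview. This factor is unbounded. Indeed, \eqref{example} gives $\delta\kappa_{\rm FIFO}\le\ln(1+\theta/(\mu_1h))\le\theta/(\mu_1h)$, while $\rho(0)>1/(Vh)$. The factor thus exceeds $\mu_1\delta/V$, and $\mu_1$ can be arbitrarily large if $\mu_2$ is small.

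These are statements about long zones. The lower-order terms in our bounds are not negligible when $L$ is a few hundred meters.

\section{Conclusion}

For two roads whose traffic enters at the speed limit, we have determined to leading order in $L$ how much feasibility a control zone can provide, both for bounded bursts and for a class of random arrivals. Under these random arrivals, no finite zone can maintain feasibility forever, since the mean time to failure is finite however long the zone is made. Its best exponential rate is attained by myopic QPs with a fixed sampling period. The rate depends on the crossing order and on the preview, and not on the acceleration limits. Open problems include the exact second-order term in $L$, general entry speeds, positive minimum speeds, and junctions with more than two roads, where the balancing argument of Lemma~\ref{lem:order} no longer applies.

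\end{document}
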